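\documentclass{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\D{\,\mathrm{d}}
\def\IM{\mathrm{i}}
\def\RISK{\mathcal{R}}
\def\MM{\mathsf{M}}

\begin{document}

\title[Convergence and period doubling]{Convergence and period doubling in adaptive random Fourier features with Metropolis sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive random Fourier features algorithm of Kammonen, Kiessling, Plech\'a\v{c}, Sandberg and Szepessy moves all $K$ frequencies at once, solves one least squares problem, and accepts each move with probability $\min\{1,(|\hat\beta_k'|/|\hat\beta_k|)^\gamma\}$. It was predicted to sample the density proportional to $|\hat f|^{\gamma/(\gamma+1)}$. We analyze this iteration, unmodified, for noisy data with lattice-valued inputs and random initial frequencies, and find two different limits.

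If the proposal step is below a negative power of $\log K$, the prediction holds for every $\gamma$. The frequencies follow a linear Fokker--Planck equation for polynomially many iterations, and polylogarithmically many least squares solves bring the regularized risk within a factor $1+\varepsilon$ of its global minimum.

If instead $K\to\infty$ at a fixed step and the amplitudes are recomputed in every iteration, the prediction fails for every $\gamma>2$ and generic continuous initial densities. A period-two oscillation replaces $\gamma$ by $\gamma w^\gamma$, where $w\in(0,1)$ solves $w^{\gamma+1}=3w-2$. This effective exponent is less than $2$ and tends to zero exponentially as $\gamma$ grows.
\end{abstract}

\maketitle

\section{Introduction}
Let $(x_i,y_i)$, $i=1,\dots,N$, be independent data with $y_i=f(x_i)+\xi_i$, where the inputs have an unknown law $\rho$ and the noise is centered. The target $f$ is approximated by a network $\beta(x)=\sum_{k=1}^K\hat\beta_ke^{\IM\omega_k\cdot x}$. For given frequencies $\omega_k$, the amplitudes solve
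\begin{equation}\label{LS}
\min_{\hat\beta}\Big\{\frac1N\sum_{i=1}^N|y_i-\beta(x_i)|^2+\lambda\sum_{k=1}^K|\hat\beta_k|^2\Big\},
\end{equation}
and the result is measured by the regularized excess risk
\[
\RISK=\E_{x\sim\rho}|\beta(x)-f(x)|^2+\lambda\sum_{k=1}^K|\hat\beta_k|^2 .
\]
In the random features method \cite{RR} the frequencies are independent with a density $p$. The argument of Barron and Jones \cite{Barron,Jones} bounds the mean of $\min_{\hat\beta}\RISK$ by $(1+\lambda)J(p)/K$, where
\[
J(p)=\int\frac{|\hat f(\omega)|^2}{p(\omega)}\D\omega .
\]
The smallest constant is $\|\hat f\|_{L^1}^2$. It is attained by $p_*=|\hat f|/\|\hat f\|_{L^1}$, which depends on the unknown target.

To approach $p_*$ using only the data, Kammonen, Kiessling, Plech\'a\v{c}, Sandberg and Szepessy \cite[Algorithm 1]{ARFF} solve \eqref{LS} once and then repeat the following iteration.
\begin{itemize}
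\item Propose $\omega_k'=\omega_k+\delta\zeta_k$ for all $k$, with independent standard normal vectors $\zeta_k$. Solve \eqref{LS} for the proposed frequencies, obtaining $\hat\beta'$.
\item For each $k$ draw $r_k$ uniformly in $[0,1]$. If $r_k<|\hat\beta_k'|^\gamma/|\hat\beta_k|^\gamma$, overwrite $(\omega_k,\hat\beta_k)$ by $(\omega_k',\hat\beta_k')$.
\item After every $m$th iteration, and after the last one, recompute $\hat\beta$ from \eqref{LS}.
\end{itemize}
Their motivation is the weak convergence of $Kp(\omega_k)\hat\beta_k$ to $\hat f$. If this convergence were strong, the test would aim at the density proportional to $(|\hat f|/p)^\gamma$. The self-consistent density would then be
\begin{equation}\label{pi}
\pi_\gamma=\frac{|\hat f|^{\gamma/(\gamma+1)}}{\int|\hat f|^{\gamma/(\gamma+1)}\D\omega},
\end{equation}
which tends to $p_*$ as $\gamma\to\infty$. This is the prediction of \cite[Remark 3.2]{ARFF}, where $\gamma=3d-2$ is recommended in dimension $d$. The iteration, however, is not a Metropolis chain for any known target. The two amplitudes in the test come from different least squares problems, and each depends on all frequencies through an ill-conditioned matrix.

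We determine what this iteration samples. The answer depends on the relation between $\delta$ and $K$.
\begin{itemize}
\item[(a)] For $\delta\le(\log K)^{-A}$, with $A$ large enough, the prediction is correct for all $\gamma$ and $m$ (Theorem~\ref{thm1}). The amplitudes converge uniformly in $k$, and the frequencies follow a Fokker--Planck equation with equilibrium $\pi_\gamma$. As a consequence, the algorithm minimizes the nonconvex risk $\RISK$, over frequencies and amplitudes, within any factor $1+\varepsilon$ (Corollary~\ref{cor}).
\item[(b)] If $K\to\infty$ first, as in the argument leading to \eqref{pi}, the prediction is false for $m=1$ and every $\gamma>2$ (Theorem~\ref{thm2}). Arbitrarily small perturbations of the initial density lead to $\pi_{\gamma_{\rm e}}$ instead, with an explicit $\gamma_{\rm e}<2$ that behaves like $\gamma(2/3)^\gamma$ for large $\gamma$. In this regime a large exponent makes the algorithm forget the target. The recommended exponent exceeds $2$ whenever $d\ge2$.
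\end{itemize}

The proof of (a) rests on a sign: adding frequencies to a region lowers the amplitudes there, in an integrated sense. This follows from the normal equations however ill-conditioned they are, and it gives stability in a weighted $H^{-1}$ norm. In (b) the same feedback overshoots. Slightly crowded regions are emptied in one iteration, while slightly depleted regions retain some of their frequencies, so the two exchange roles. The step restriction in (a) thus acts like the stability condition of an explicit scheme for the heat equation.

We know of no earlier convergence theorem for this iteration. The closest result is by Huang et al.\ \cite{Huang}, who prove asymptotic optimality for a different method, based on resampling the frequencies by their amplitudes. Resampling was introduced in \cite{KPST} to stabilize the Metropolis algorithm, which is run there with $m=1$ and found to be sensitive to $\gamma$. The Metropolis algorithm is also used to train deep networks \cite{DGM}. For independent features, leverage score sampling is studied in \cite{Bach} and the large width limit of the fitted model in \cite{CMM}. Global convergence results for mean-field gradient and Langevin dynamics \cite{CB,WMC} use a dissipated energy, and no such energy is known here.

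Several of our tools are classical. These are the small step limit of Metropolis chains \cite{GM}, the moderate interaction scaling \cite{Oel}, monotonicity in $H^{-1}$ \cite{Brezis}, and the analysis of nonlinear difference schemes through their linearization \cite{Strang,Widlund}.

We depart from \cite{ARFF} in two assumptions. The inputs lie on a lattice, as digitized data do, and are not normalized further. The frequency space is then a torus, which takes the place of the compact frequency support assumed in \cite[Proposition 3.1]{ARFF}. Also, the initial frequencies are drawn from a positive density and are not set to zero. Continuous inputs and the zero initialization are not covered.

Section~\ref{sec2} states the results. Section~\ref{sec3} estimates the amplitudes for arbitrary, possibly dependent, frequencies. Sections~\ref{sec4} and~\ref{sec5} prove (a) and (b).

\section{Limiting frequency distributions}\label{sec2}
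\subsection{Setting}
The inputs belong to $\Z^d$, so the frequencies may be regarded as points of $\T=(\R/2\pi\Z)^d$. We give $\T$ total measure one and set $\hat f(\omega)=\sum_xf(x)e^{-\IM\omega\cdot x}$. The labels may be vectors. In that case $|\cdot|$ is the Euclidean norm, also in the Metropolis test, as in the classification experiment of \cite{ARFF}. A ratio with zero denominator is read as $+\infty$.

Fix $\lambda,\gamma>0$ and $C_0\ge2$, and write $L=\log K$. We assume:
\begin{itemize}
\item[(A1)] $C_0^{-1}e^{-|x|^{C_0}}\le\rho(x)\le C_0e^{-|x|^{1/C_0}}$ for all $x\in\Z^d$. The $\xi_i$ are i.i.d., centered, of finite variance, and independent of the inputs.
\item[(A2)] $\hat f$ is $C^\infty$ and $F:=|\hat f|$ is positive.
\item[(A3)] $KL^{2A}\le N\le K^{C_0}$, for a constant $A$ specified below.
\item[(A4)] The initial frequencies are i.i.d.\ with a continuous positive density $p_0$, independently of the data.
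\end{itemize}
Let $\omega_k^n$ be the frequencies after $n$ iterations and $\mu_n$ their empirical measure. Let $\hat\beta^n$ solve \eqref{LS} for these frequencies; this is the output if the algorithm stops at $n$. Its risk is $\RISK_n$, and $t_n=n\delta^2$. We write $\|\cdot\|$ for the norm of $L^2(\T)$ and $\|\cdot\|_j$ for that of $H^j(\T)$, and we fix $s=d+5$.

\subsection{Convergence for small steps}
Let $p_t$ be the solution, with initial value $p_0$, of
\begin{equation}\label{FP}
\partial_tp=\mathcal L_\gamma^*p:=\frac12\Delta p-\frac\gamma2\nabla\cdot\Big(p\nabla\log\frac Fp\Big)
=\frac{1+\gamma}2\,\nabla\cdot\Big(\pi_\gamma\nabla\frac p{\pi_\gamma}\Big).
\end{equation}
This equation is linear and uniformly parabolic. For smooth $p_0$, the family $(p_t)_{t\ge0}$ is bounded away from zero and bounded in every $C^j$, and $p_t\to\pi_\gamma$ exponentially fast.

\begin{theorem}\label{thm1}
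There is $a=a(d,C_0)$ with the following property. Assume {\rm(A1)--(A4)} with $A>a$ and $p_0\in C^\infty$. Let $m\in\{1,2,\dots,\infty\}$ and $0<\delta\le L^{-A}$. Then, with probability tending to one as $K\to\infty$, for all $n\le K^{C_0}$,
\[
\|\mu_n-p_{t_n}\|_{-s}
+\max_k\Big|K\hat\beta_k^n-\frac{\hat f(\omega_k^n)}{p_{t_n}(\omega_k^n)}\Big|
+\Big|\frac K\lambda\RISK_n-J(p_{t_n})\Big|\le L^{a-A}.
\]
\end{theorem}

Zeros of $\hat f$ can be handled by appending to each label the component $\tau\mathbf 1_{\{x_i=0\}}$, which is discarded at the end. This replaces $F$ by $(|\hat f|^2+\tau^2)^{1/2}$.

\begin{corollary}\label{cor}
Assume {\rm(A1), (A3), (A4)} with $A>a$ and smooth $p_0$, and let $\hat f\not\equiv0$ be smooth. For every $\varepsilon>0$ there are $\gamma$ and $\tau$ such that, for $\delta=L^{-A}$ and $n=\lceil L^{2A+1}\rceil$,
\[
\RISK_n\le(1+\varepsilon)\min_{\omega_1,\dots,\omega_K,\ \hat\beta}\RISK
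\]
with probability tending to one. If $\hat f$ has no zeros, one may take $\tau=0$.
\end{corollary}

\begin{proof}
Let $\langle\cdot,\cdot\rangle$ be the real part of the Hermitian product. Let $v=\sum_x\check v(x)e^{-\IM\omega\cdot x}$ be a trigonometric polynomial with $|v|\le1$. Every network satisfies
\[
\int\langle\hat f,v\rangle\D\omega=\sum_x\langle f(x)-\beta(x),\check v(x)\rangle+\sum_k\langle\hat\beta_k,v(\omega_k)\rangle
\le\big(C_v+\sqrt{K/\lambda}\big)\sqrt\RISK ,
\]
where $C_v^2=\sum_x|\check v(x)|^2/\rho(x)$. Letting $K\to\infty$ and optimizing over $v$ gives $\liminf(K/\lambda)\min\RISK\ge\|\hat f\|_{L^1}^2$.

Discarding the extra component does not increase the risk, and $t_n\to\infty$. By Theorem~\ref{thm1}, $(K/\lambda)\RISK_n$ is therefore at most $J(\pi_\gamma)+o(1)$, where
\begin{equation}\label{Jpi}
J(\pi_\gamma)=\int F^{1+\frac1{1+\gamma}}\D\omega\int F^{1-\frac1{1+\gamma}}\D\omega=\|F\|_{L^1}^2\big(1+O(\gamma^{-2})\big).
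\end{equation}
Choose $\tau$ small and then $\gamma$ large.
\end{proof}

\subsection{Period doubling at a fixed step}
For $\gamma>2$ define $w$ and $\gamma_{\rm e}$ by
\begin{equation}\label{w}
w^{\gamma+1}=3w-2,\qquad 0<w<1,\qquad \gamma_{\rm e}=\gamma w^\gamma .
\end{equation}
Lemma~\ref{scalar} shows that $w$ is unique, that $\gamma_{\rm e}<2$, and that $\gamma_{\rm e}\sim\gamma(2/3)^\gamma$ as $\gamma\to\infty$. Let $\bar p_t$ solve
\begin{equation}\label{FPe}
\partial_t\bar p=w\,\mathcal L_{\gamma_{\rm e}}^*\bar p,\qquad\bar p_0=p_0,
\end{equation}
so that $\bar p_t\to\pi_{\gamma_{\rm e}}$. Let $\mathcal P$ be the space of continuous positive densities with the uniform metric.

\begin{theorem}\label{thm2}
Assume {\rm(A1)--(A4)} with $A>a$, and let $m=1$ and $\gamma>2$. For fixed $\delta$ and $n$ there is a deterministic $q_n\in\mathcal P$ such that $\|\mu_n-q_n\|_{-s}\to0$ and $(K/\lambda)\RISK_n\to J(q_n)$ in probability as $K\to\infty$. Put
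\[
D(p_0,\delta,T)=\max_{1/T\le t_n\le T}\Big\{\|q_n-\bar p_{t_n}\|_{-s}+\Big|J(q_n)-\frac{J(\bar p_{t_n})}{w(2-w)}\Big|\Big\}.
\]
\begin{itemize}
\item[(i)] Let $p_0\in\mathcal P$ be smooth, $T>1$ and $0<\varepsilon<1$. For every sufficiently small $\delta$ there is a smooth density $\tilde p_0$ with $|\tilde p_0/p_0-1|\le\varepsilon$ and $D(\tilde p_0,\delta,T)<\varepsilon$.
\item[(ii)] For every $p_0$ in a residual subset of $\mathcal P$ there are steps $\delta_i\to0$ with $D(p_0,\delta_i,i)\to0$.
\end{itemize}
\end{theorem}

Part (i) applies in particular to $p_0=\pi_\gamma$ and to $p_0=p_*$. So the algorithm can start arbitrarily close to the predicted or the optimal density and still move to $\pi_{\gamma_{\rm e}}$.

\subsection{Comments on the two limits}
For the recommended exponent, \eqref{w} gives these rounded values.
\[
\begin{array}{c|cccc}
d&2&3&4&5\\\hline
\gamma=3d-2&4&7&10&13\\
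\gamma_{\rm e}&1.21&0.48&0.18&0.07
\end{array}
\]

\noindent{\it Example (Gaussian target).}
Let $f(x)=e^{-\sigma^2|x|^2/2}$, as in \cite[Section 2.2]{ARFF}. Then $\hat f$ is a periodized Gaussian, so (A2) holds. By \eqref{Jpi},
\[
J(\pi_\gamma)/J(p_*)\to\big(1-(1+\gamma)^{-2}\big)^{-d/2}\qquad\text{as }\sigma\to0 .
\]
For $\gamma=3d-2$ this factor is at most $2/\sqrt3$ in every dimension. With $\gamma_{\rm e}$ in place of $\gamma$, it exceeds $(9/8)^{d/2}$ for every $\gamma>2$, and for $\gamma=3d-2$ it is $(3/2)^{(3/2+o(1))d^2}$.

\medskip
Both theorems keep $d$ fixed, and they do not bound how the required width depends on $d$. In both, the penalty is the leading part of $\RISK_n$ and the prediction error is $o(1/K)$. We do not locate the transition between the two step regimes, and we make no claim about fixed steps with $\gamma\le2$ or $m>1$.

\section{Estimates of the amplitudes}\label{sec3}
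Put $\kappa=L^{-A}$. In this section and the next, $X\lesssim Y$ means $X\le CY$ for large $K$, with $C$ independent of $K,N,\delta,m$ and time. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\lesssim L^{a'}Y$ with $a'$ depending only on $d$ and $C_0$. Finitely many such exponents occur, and we take $a\ge2a'+1$ for all of them. Thus $X\prec\sqrt\kappa$ implies $X\to0$, and $X\prec\kappa$ implies $X\le\min\{\sqrt\kappa,L^{a-A}\}$ for large $K$.

Let $\rho_N$ be the empirical law of the inputs, $\bar y(x)$ the mean label at an observed input $x$, and $R=L^{2C_0}$. With probability tending to one,
\begin{equation}\label{data}
\max_i|x_i|\le R,\qquad
\rho_N(x)\ge\frac{\rho(x)}2\ \text{ if }\rho(x)\ge\frac{L^2}N,\qquad
\sum_x\rho_N|\bar y-f|^2\le\frac{LR^d}N .
\end{equation}
The first two statements follow from (A1), union bounds and Chernoff's inequality. The third follows from Markov's inequality, since, given the inputs, each observed $x$ contributes $\E|\xi_1|^2/N$ to the mean. From now on the data satisfy \eqref{data}.

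Let $V$ be the space of trigonometric polynomials $v=\sum_x\check v(x)e^{-\IM\omega\cdot x}$, where $x$ runs over the observed inputs. Define
\[
(u,v)_*=\frac\lambda K\sum_x\frac{\langle\check u(x),\check v(x)\rangle}{\rho_N(x)},\qquad\|v\|_*^2=(v,v)_* .
\]
The Cauchy--Schwarz inequality gives the inverse estimate
\begin{equation}\label{inv}
\|v\|_{C^{s+1}}\prec\|v\|,\qquad v\in V .
\end{equation}
For $|x|\le(L/4)^{1/C_0}$ we have $\rho_N(x)\ge K^{-1/2}$. Denote by $\tilde W\in V$ the Fourier partial sum of a function $W$ over these $x$. If $W$ ranges over a bounded subset of $C^\infty$, then
\begin{equation}\label{approx}
\|W-\tilde W\|_{C^{s+1}}+\|\tilde W\|_*\lesssim\kappa .
\end{equation}

Consider any $K$ frequencies, with empirical measure $\mu$, and the solution of \eqref{LS}. Define the \emph{amplitude field}
\[
u=u_\mu=\frac K\lambda\sum_x\rho_N(x)\big(\bar y(x)-\beta(x)\big)e^{-\IM\omega\cdot x}\in V .
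\]
The normal equations state that $K\hat\beta_k=u(\omega_k)$, so $\beta(x)=\int ue^{\IM\omega\cdot x}\D\mu$. Pairing the identity $\bar y=\beta+\lambda\check u/(K\rho_N)$ with $\check v$ yields
\begin{equation}\label{normal}
\int\langle u,v\rangle\D\mu+(u,v)_*=\int\langle\hat f,v\rangle\D\omega+\mathcal N(v),\qquad v\in V .
\end{equation}
Here $\mathcal N(v)=\sum_x\langle\bar y-f,\check v\rangle$, and $|\mathcal N(v)|\prec\kappa\|v\|_*$ by \eqref{data} and (A3).

The risk is determined by the amplitude field through
\begin{equation}\label{risk}
\Big|\frac K\lambda\RISK-\int|u|^2\D\mu\Big|\prec\|u\|_*^2+\kappa^2\Big(1+\int|u|^2\D\mu\Big).
\end{equation}
Indeed, the left side equals $(K/\lambda)\sum_x\rho|\beta-f|^2$. Where $\rho\ge L^2/N$, use \eqref{data} and the identity $(K/\lambda)\sum_x\rho_N|\beta-\bar y|^2=\|u\|_*^2$. The other points have total mass $O_\prec(1/N)$, and $|\beta|^2\le\int|u|^2\D\mu$ everywhere.

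\begin{lemma}\label{amp}
Let $p$ range over a set of densities that is bounded in $C^\infty$ and bounded away from zero. Suppose that $\|\mu-p\|_{-s}\le2\sqrt\kappa$. Put $u=u_\mu$, $U=\hat f/p$ and $z=\log|u|-\log|U|$.
\begin{itemize}
\item[(a)] $\|u-U\|_{C^{s+1}}+\|u\|_*\prec\|\mu-p\|_{-s}+\kappa$. In particular, $|u|$ is bounded away from zero and $\|z\|_{C^{s+1}}\prec\sqrt\kappa$.
\item[(b)] If $\mu'$ satisfies the hypothesis for some density in the set, then $\|u_\mu-u_{\mu'}\|_\infty\prec\|\mu-\mu'\|_{-s}$.
\item[(c)] Let $\phi\in L^2$ be real with $\|\mu-p-\phi\|_{-s}\prec\kappa$. Then, for some $\eta\prec\kappa$,
\begin{equation}\label{sign}
\|z\|\lesssim\|\phi\|+\eta,\qquad\int|U|^2z\phi\D\omega\le\eta\|\phi\|+\eta^2 .
\end{equation}
Moreover, for real $g$ in a bounded subset of $C^\infty$,
\begin{equation}\label{weak}
\Big|\int g\,(pz+\phi)\D\omega\Big|\prec\kappa .
\end{equation}
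\end{itemize}
\end{lemma}

\begin{proof}
Write $[\![v]\!]^2=\|v\|^2+\|v\|_*^2$. By \eqref{inv}, $|\int|v|^2\D(\mu-p)|\prec\sqrt\kappa\,\|v\|^2$ on $V$. Hence
\begin{equation}\label{coerc}
\int|v|^2\D\mu+\|v\|_*^2\ge c[\![v]\!]^2,\qquad v\in V,
\end{equation}
with $c>0$ independent of $K$. Test \eqref{normal} with $v=u-\tilde U$, and use $\hat f=pU$ and \eqref{approx}. This gives
\begin{equation}\label{basic}
c[\![v]\!]^2+\int\langle U,v\rangle\D(\mu-p)\le O_\prec(\kappa)[\![v]\!].
\end{equation}
The integral is $O_\prec(\|\mu-p\|_{-s}\|v\|)$. Thus $[\![v]\!]\prec\|\mu-p\|_{-s}+\kappa$, and (a) follows from \eqref{inv} and \eqref{approx}.

For (b), subtract the two normal equations and test with $v'=u_\mu-u_{\mu'}$:
\[
\int|v'|^2\D\mu+\|v'\|_*^2=\int\langle u_{\mu'},v'\rangle\D(\mu'-\mu)\prec\|\mu-\mu'\|_{-s}\|v'\| .
\]
Now apply \eqref{coerc} and \eqref{inv}.

Under the hypothesis of (c), inequality \eqref{basic} becomes
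\[
c[\![v]\!]^2+\int\langle U,v\rangle\phi\D\omega\le O_\prec(\kappa)[\![v]\!].
\]
This implies both $\|v\|\lesssim\|\phi\|+O_\prec(\kappa)$ and $\int\langle U,v\rangle\phi\D\omega\le O_\prec(\kappa^2)$. By (a) and Taylor's formula,
\[
|U|^2z=\langle U,u-U\rangle+O_\prec(\kappa)=\langle U,v\rangle+O_\prec(\kappa)
\]
uniformly on $\T$, and \eqref{sign} follows. Finally, test \eqref{normal} with $\tilde W$, where $W=gU/|U|^2$. By \eqref{approx},
\[
\int\langle u-U,W\rangle p\D\omega+\int g\D(\mu-p)+\int\langle u-U,W\rangle\D(\mu-p)=O_\prec(\kappa).
\]
Up to $O_\prec(\kappa)$, the three terms equal $\int gpz\D\omega$, $\int g\phi\D\omega$ and $0$. This proves \eqref{weak}.
\end{proof}

It is essential that no power of $L$ multiplies $\|\phi\|$ in the first inequality of \eqref{sign}.

\section{Convergence of the frequencies}\label{sec4}
\begin{proof}[Proof of Theorem~\ref{thm1}]
We first fix an event on which the argument is deterministic. We then run an induction in four steps:
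\begin{itemize}
\item[1.] one iteration is a time step of a diffusion driven by the actual amplitude field,
\item[2.] the empirical measure stays close to the density of that diffusion,
\item[3.] the low modes of this density follow \eqref{FP}, and
\item[4.] the sign in \eqref{sign} controls the remaining modes.
\end{itemize}

Consider the iteration from $n$ to $n+1$. Let $\mu_n'$ be the empirical measure of the proposals, $u_n=u_{\mu_n}$ and $u_n'=u_{\mu_n'}$. Let $B_k$ be the unit mass at $\omega_k'$ minus the unit mass at $\omega_k$. Since $H^{s-2}\subset C^3$, we have $\|B_k\|_{2-s}\lesssim\delta|\zeta_k|$. Let $\alpha_k\in[0,1]$ be the acceptance probability given all proposals, and put
\[
\tilde\alpha_k=\min\big\{1,\exp\big(\gamma\delta\,\zeta_k\cdot\nabla\log|u_n|(\omega_k)\big)\big\},
\]
with $\tilde\alpha_k=1$ if $u_n(\omega_k)=0$. Write $\E_n$ for expectation given the first $n$ iterations. In each iteration, reveal the $\zeta_k$ one at a time and then the $r_k$ one at a time. Each of the families
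\begin{equation}\label{mart}
\frac{B_k-\E_nB_k}K,\qquad\frac{\tilde\alpha_kB_k-\E_n[\tilde\alpha_kB_k]}K,\qquad\frac{(\mathbf 1_{\{r_k<\alpha_k\}}-\alpha_k)B_k}K
\end{equation}
then consists of martingale differences in $H^{2-s}$, of norm $\lesssim\delta(1+|\zeta_k|)/K$. By Burkholder's inequality in Hilbert space, the sum over all $k$ and over $j$ consecutive iterations has $L^q$ norm $\lesssim\delta\sqrt{j/K}$ for each fixed $q$. Union bounds show that, with probability tending to one, the following hold throughout the first $K^{C_0}$ iterations:
\begin{itemize}
\item all these sums have norm at most $\delta\sqrt j\,K^{-1/4}$;
\item $\|\mu_0-p_0\|_{-s}\le K^{-1/4}$, and all $|\zeta_k|\le L$;
\item for each $k$, any $\lceil L^2\rceil$ consecutive iterations include one with $r_k<1/2$.
\end{itemize}
We work on this event. The first family in \eqref{mart} gives
\begin{equation}\label{propclose}
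\|\mu_j'-\mu_j\|_{-s}\lesssim\delta^2+\delta K^{-1/4}\lesssim\delta\kappa .
\end{equation}
The induction hypothesis at $n$ is that
\begin{equation}\label{H}
\|\mu_j-p_{t_j}\|_{-s}\le\sqrt\kappa\quad(j\le n),\qquad\|\mu_{j+1}-\mu_j\|_{-s}\le L\delta\kappa\quad(j<n),
\end{equation}
and that all acceptance probabilities in the first $n$ iterations are at least $1/2$. It holds for $n=0$. The constants below do not depend on $n$.

\medskip
{\it Step 1.} Each frequency has been accepted within the last $\lceil L^2\rceil$ iterations, unless fewer iterations have taken place. Its stored amplitude, multiplied by $K$, is therefore $u_j(\omega_k)$ or $u_j'(\omega_k)$ for some $j\ge n-\lceil L^2\rceil$. This is true for every $m$. By \eqref{propclose}, \eqref{H} and Lemma~\ref{amp}(b), these fields and $u_n'$ differ uniformly from $u_n$ by $O_\prec(\delta\kappa)$. By Lemma~\ref{amp}(a), $\|\log|u_n|\|_{C^{s+1}}\lesssim1$. Hence
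\[
\log\frac{|\hat\beta_k'|}{|\hat\beta_k|}=\delta\,\zeta_k\cdot\nabla\log|u_n|(\omega_k)+O_\prec(\delta\kappa),
\]
so that $|\alpha_k-\tilde\alpha_k|\prec\delta\kappa$ and $\alpha_k\ge1/2$.

For $b\in\R^d$ we have $\E[\zeta\min(0,b\cdot\zeta)]=b/2$. Taylor expansion therefore gives
\[
\E_n\big[\tilde\alpha_k\big(\psi(\omega_k')-\psi(\omega_k)\big)\big]=\delta^2\mathcal A_n\psi(\omega_k)+O(\delta^3\|\psi\|_{C^3}),\qquad
\mathcal A_n=\tfrac12\Delta+\tfrac\gamma2\nabla\log|u_n|\cdot\nabla .
\]
Since $\mu_{n+1}-\mu_n=K^{-1}\sum_k\mathbf 1_{\{r_k<\alpha_k\}}B_k$, we obtain
\begin{equation}\label{onestep}
\mu_{n+1}-\mu_n=\delta^2\mathcal A_n^*\mu_n+S_n+O_\prec(\delta^2\kappa)\quad\text{in }H^{2-s},
\end{equation}
where $S_n$ is the sum over $k$ of the last two families in \eqref{mart}. In particular $\|\mu_{n+1}-\mu_n\|_{-s}\lesssim\delta\kappa$, which extends the second part of \eqref{H}. The same argument gives \eqref{onestep} for all earlier iterations.

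\medskip
{\it Step 2.} Extend $\mu$, $u$ and $\mathcal A$ to continuous time by keeping them constant on each interval $[t_j,t_{j+1})$. On $[0,t_{n+1}]$ let $\nu$ solve $\partial_t\nu=\mathcal A_t^*\nu$ with $\nu_0=p_0$. We claim that
\begin{equation}\label{munu}
\|\mu_t-\nu_t\|_{-s}\prec\kappa,\qquad t\le t_{n+1}.
\end{equation}
The defect $Z_t=\mu_t-\mu_0-\int_0^t\mathcal A_\tau^*\mu_\tau\D\tau$ annihilates constants. By \eqref{onestep}, $\|Z_t-Z_{t'}\|_{2-s}\prec\kappa$ for $|t-t'|\le1$.

Given $t$ and $\|\psi\|_s\le1$, solve $\partial_\tau\psi_\tau+\mathcal A_\tau\psi_\tau=0$ backwards from $\psi_t=\psi$. The drift is bounded in $C^s$. The usual energy estimates therefore bound the solution operator on $H^s$ over times at most one, and from $L^\infty$ to $H^s$ over unit time. By Girsanov's formula and the positivity of the heat kernel on $\T$, the oscillation of $\psi_\tau$ contracts by a fixed factor per unit time. Consequently
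\[
\|\nabla\psi_\tau\|_{s-1}+\|\partial_\tau\psi_\tau\|_{s-2}\lesssim e^{-c(t-\tau)} .
\]
We have the pathwise identity
\[
\int\psi\D(\mu_t-\nu_t)=\int\psi_0\D(\mu_0-p_0)+\int_{(0,t]}(\mathrm{d}Z_\tau)(\psi_\tau).
\]
Integrating by parts on each unit time interval and summing the geometric series proves \eqref{munu}.

\medskip
{\it Step 3.} Put $\phi=\nu_t-p_t$, $U=\hat f/p_t$ and $z=\log|u_t|-\log|U|$. For $t<t_{n+1}$, all parts of Lemma~\ref{amp} apply, by \eqref{H} and \eqref{munu}. Subtracting \eqref{FP} from the equation for $\nu$ gives
\begin{equation}\label{phi}
\partial_t\phi=\tfrac12\Delta\phi-\tfrac\gamma2\nabla\cdot(\phi\nabla\log|u|)-\tfrac\gamma2\nabla\cdot(p\nabla z),\qquad\phi|_{t=0}=0 .
\end{equation}
The generator $\mathcal L_\gamma$ is self-adjoint in $L^2(\pi_\gamma)$. It has a basis of smooth eigenfunctions $e_0=1,e_1,\dots$, with eigenvalues $-\Lambda_j$, and $\Lambda_j>0$ for $j\ge1$. Fix $j$ and put $g=p^{-1}\nabla\cdot(p\nabla e_j)$. Then
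\[
\frac{\mathrm d}{\mathrm dt}\int\phi e_j=\int\phi\big(\tfrac12\Delta e_j+\tfrac\gamma2\nabla\log|U|\cdot\nabla e_j\big)+\frac\gamma2\int\phi\,\nabla z\cdot\nabla e_j-\frac\gamma2\int gpz .
\]
The middle term is $\lesssim\|\phi\|_{-s}\|z\|_{C^{s+1}}\prec\kappa$ in absolute value. By \eqref{weak}, the last term is $\frac\gamma2\int g\phi+O_\prec(\kappa)$. The right side is therefore
\[
\int\phi\,\mathcal L_\gamma e_j+O_\prec(\kappa)=-\Lambda_j\int\phi e_j+O_\prec(\kappa).
\]
Since also $\int\phi=0$, we obtain, uniformly in time,
\begin{equation}\label{low}
\Big|\int\phi e_j\D\omega\Big|\prec\kappa\qquad\text{for each fixed }j\ge0 .
\end{equation}

\medskip
{\it Step 4.} Rewrite \eqref{phi} as
\[
\partial_t\phi=\tfrac12\Delta(\phi-\gamma pz)+\tfrac\gamma2\nabla\cdot\big(z\nabla p-\phi\nabla\log|u|\big).
\]
Introduce the weight $\vartheta=|U|p^{-1/2}$ and put $\chi=\vartheta\phi$. The weight, its reciprocal and their derivatives are bounded uniformly in time. The commutator of $\vartheta$ with $\Delta$ maps $L^2$ to $H^{-1}$, so
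\[
\partial_t\chi=-\tfrac12(1-\Delta)(\chi-\gamma\vartheta pz)+H,\qquad\|H\|_{-1}\lesssim\|\phi\|+\|z\| .
\]
Test with $2(1-\Delta)^{-1}\chi$. Because $\vartheta^2p=|U|^2$, we get
\[
\frac{\mathrm d}{\mathrm dt}\|\chi\|_{-1}^2\le-\|\chi\|^2+\gamma\int|U|^2z\phi\D\omega+2\|H\|_{-1}\|\chi\|_{-1}.
\]
By \eqref{sign} and Young's inequality, there are $c,C>0$ independent of $K$ with
\[
\frac{\mathrm d}{\mathrm dt}\|\chi\|_{-1}^2\le-c\|\phi\|^2+C\|\phi\|_{-1}^2+O_\prec(\kappa^2).
\]
The embedding $L^2\subset H^{-1}$ is compact and the $e_j$ are complete. Hence there are $j_0$ and $C'$ such that, for all $\phi\in L^2$,
\[
C\|\phi\|_{-1}^2\le\frac c2\|\phi\|^2+C'\sum_{j\le j_0}\Big(\int\phi e_j\Big)^2 .
\]
With \eqref{low} this yields $\frac{\mathrm d}{\mathrm dt}\|\chi\|_{-1}^2\le-c'\|\chi\|_{-1}^2+O_\prec(\kappa^2)$. Thus $\|\phi\|_{-1}\prec\kappa$ on $[0,t_{n+1}]$, and \eqref{munu} gives
\[
\|\mu_{n+1}-p_{t_{n+1}}\|_{-s}\prec\kappa .
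\]
This closes the induction and bounds the first term in the theorem. Lemma~\ref{amp}(a) and \eqref{risk} bound the other two.
\end{proof}

\section{Asymptotic behavior at a fixed step}\label{sec5}
In this section $m=1$. We let $K\to\infty$, then let the wavelength of an initial perturbation tend to zero, and finally let $\delta\to0$.

\subsection{The infinite width iteration}
Let $Gp(\omega)=\E\,p(\omega+\delta\zeta)$, with $\zeta$ standard normal. For $p\in\mathcal P$ define
\[
Q_p(\omega,\zeta)=\frac{F(\omega+\delta\zeta)}{F(\omega)\,Gp(\omega+\delta\zeta)},\qquad
\alpha_p(\omega,\zeta)=\min\big\{1,\big(p(\omega)Q_p(\omega,\zeta)\big)^\gamma\big\}.
\]
If $\omega\sim p$ moves to $\omega+\delta\zeta$ with probability $\alpha_p$, its new density is
\begin{equation}\label{T}
\mathcal Tp(\omega)=\E\big[p(\omega-\delta\zeta)\,\alpha_p(\omega-\delta\zeta,\zeta)\big]+p(\omega)\,\E\big[1-\alpha_p(\omega,\zeta)\big].
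\end{equation}
The map $\mathcal T:\mathcal P\to\mathcal P$ is continuous. Positive upper and lower bounds for $p$ give such bounds for $\mathcal Tp$.

\begin{proposition}\label{wide}
Fix $\delta$ and $n$, and put $q_n=\mathcal T^np_0$. Then $\|\mu_n-q_n\|_{-s}\to0$ and $(K/\lambda)\RISK_n\to J(q_n)$ in probability.
\end{proposition}

\begin{proof}
All limits are in probability. Run $K$ auxiliary chains with the same initial points and the same $\zeta_k,r_k$ as the algorithm, but with acceptance probability $\alpha_{q_n}$ at time $n$. These chains are independent and have the laws $q_n$.

Divide $\T$ into a polylogarithmic number of equal cubes, so small that the oscillation of $|v|^2$ on each is $o(1)\|v\|^2$, uniformly for $v\in V$. This is possible by \eqref{inv}. Let $\mu_n^\square$ be the histogram density of $\mu_n$ on these cubes. We prove two statements by induction:
\begin{itemize}
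\item at time $n$, only $o(K)$ frequencies differ from the auxiliary chains;
\item $\mu_n^\square\ge c_n$ for a constant $c_n>0$, with probability tending to one.
\end{itemize}
Both hold for $n=0$, the second by Chernoff's inequality.

Assume them at time $n$. Then $\mu_n\to q_n$ in $H^{-s}$ and $\mu_n^\square\to q_n$ in $L^1$, so $J(\mu_n^\square)\to J(q_n)$. By \eqref{normal}, the functional
\[
\Psi(v)=2\int\langle\hat f,v\rangle\D\omega+2\mathcal N(v)-\int|v|^2\D\mu_n-\|v\|_*^2
\]
satisfies $\Psi(u_n)-\Psi(v)=\int|u_n-v|^2\D\mu_n+\|u_n-v\|_*^2$ on $V$. Since $\int|v|^2\D\mu_n\ge(1-o(1))\int|v|^2\mu_n^\square\D\omega$, completing squares gives $\Psi(u_n)\le J(q_n)+o(1)$. For a fixed trigonometric polynomial $v$, we have $\|v\|_*\to0$ and
\[
\Psi(v)\to J(q_n)-\int|v-\hat f/q_n|^2q_n\D\omega .
\]
Letting $v$ approach $\hat f/q_n$ uniformly, we conclude that
\begin{equation}\label{strong}
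\int|u_n-\hat f/q_n|^2\D\mu_n+\|u_n\|_*^2\to0 .
\end{equation}
The limit of the risk now follows from \eqref{risk}.

Given the state, the proposals are independent and have the mean density $G\mu_n$. As $\delta$ is fixed, these densities are bounded in $C^\infty$ and bounded away from zero. Moreover $\|\mu_n'-G\mu_n\|_{-s}\le K^{-1/4}$ with probability tending to one, and $G\mu_n\to Gq_n$ uniformly. Lemma~\ref{amp}(a) gives $u_n'\to\hat f/Gq_n$ uniformly. Together with \eqref{strong}, this shows that
\[
\frac1K\sum_k|\alpha_k-\alpha_{q_n}(\omega_k,\zeta_k)|\to0,
\]
which proves the first statement at time $n+1$.

By \eqref{strong}, at least half of the frequencies have $|u_n(\omega_k)|\le C$, and this set is determined before the proposals are drawn. Since $|u_n'|$ is bounded below, each of them is accepted whenever $r_k<c$, for a constant $c>0$. For a given cube, the events that $r_k<c$ and $\omega_k'$ lies in the cube are conditionally independent. Their probabilities are at least a constant times the volume of the cube. Chernoff's inequality and a union bound prove the second statement.
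\end{proof}

\subsection{Oscillating densities}
Let $S_j=\{\omega:\sin(j\omega^1)>0\}$, where $\omega^1$ is the first coordinate. Then $\mathbf 1_{S_j}\to1/2$ weakly. Suppose that densities $p^j$, uniformly bounded above and away from zero, satisfy
\begin{equation}\label{split}
\|p^j-\ell\,\mathbf 1_{S_j}-h\,\mathbf 1_{S_j^c}\|_{L^1}\to0
\end{equation}
for positive continuous functions $\ell$ and $h$. Put $P=(\ell+h)/2$ and define the flux
\[
\Phi(\omega,\zeta)=\tfrac12\ell\min\{1,(\ell Q_P)^\gamma\}+\tfrac12h\min\{1,(hQ_P)^\gamma\}.
\]
Then $Gp^j\to GP$ uniformly. The first term in \eqref{T} converges pointwise and boundedly to $\E\,\Phi(\omega-\delta\zeta,\zeta)$, and the second is Lipschitz in $p^j(\omega)$ and $Gp^j$. Hence $\mathcal Tp^j$ again satisfies \eqref{split}, with $S_j$ and $S_j^c$ exchanged. The new functions are given by $h'=2P'-\ell'$ and
\begin{equation}\label{scheme}
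\begin{aligned}
P'&=P+\E\big[\Phi(\cdot-\delta\zeta,\zeta)-\Phi(\cdot,\zeta)\big],\\
\ell'&=\E\,\Phi(\cdot-\delta\zeta,\zeta)+h\,\E\big(1-(hQ_P)^\gamma\big)_+ .
\end{aligned}
\end{equation}
The exchange of the two sets in each iteration is the period-two oscillation. For $\delta=0$ and $\ell=yP$ with $y<1$, the scheme reduces to $P'=P$ and $\ell'=\varphi(y)P$, where
\[
\varphi(y)=1-\tfrac12y+\tfrac12y^{\gamma+1}.
\]

\begin{lemma}\label{scalar}
Let $\gamma>2$. Then \eqref{w} has a unique solution $w$. For $w_0\in[1/2,1)$, the iterates $w_{n+1}=\varphi(w_n)$ stay in a compact subset of $(0,1)$, and $|w_n-w|\le\varrho^n$ for some $\varrho<1$. The numbers
\[
b_1=-\varphi'(w),\qquad b_2=\tfrac12\gamma w^{\gamma+1}
\]
satisfy $-1<b_1<1/2$ and $0<b_2<1$. Moreover $\gamma_{\rm e}<2$, and $\gamma_{\rm e}\sim\gamma(2/3)^\gamma$ as $\gamma\to\infty$.
\end{lemma}

\begin{proof}
The function $\varphi$ is strictly convex, with $\varphi(0)=\varphi(1)=1$, $\varphi'(0)=-1/2$ and $\varphi'(1)=\gamma/2>1$. It therefore has exactly one fixed point $w\in(0,1)$, and $-1/2<\varphi'(w)<1$. The fixed point equation is \eqref{w}, so $w>2/3$. The interval $[1/2,\max\{w_0,w,\varphi(1/2)\}]$ is invariant. On it, the secant slopes of $\varphi$ through $w$ lie in a compact subset of $[-1/2,1)$. This gives geometric convergence.

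Put $y=w^\gamma$, so that $w=2/(3-y)$. The inequality $\varphi'(w)<1$ reads $\gamma y<3-y$, which is $b_2<1$. Also
\[
\gamma_{\rm e}=\frac{-y\log y}{\log((3-y)/2)}<2,
\]
because $y\log y+2\log((3-y)/2)$ is strictly convex on $(0,1]$ and has a double zero at $1$. Finally, $y<3/(\gamma+1)$ gives $w\to2/3$ as $\gamma\to\infty$. So $y$ is exponentially small, and $y=(2/3)^\gamma(1-y/3)^{-\gamma}\sim(2/3)^\gamma$.
\end{proof}

\subsection{Stability of the oscillation}
The linearization of \eqref{scheme} at $\ell=wP$ will have the principal part $\MM(G)$, where
\[
\MM(z)=\begin{pmatrix}z(1-b_2+b_2z)&b_1(1-z)\\(1-b_2)z&-b_1z\end{pmatrix}.
\]
Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors, and let $\tau_b$ denote translation by $b$. In the rest of this section, constants are independent of $n$ and $\delta$.

\begin{lemma}\label{linear}
In the operator norm induced by the uniform norm,
\[
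\|\MM(G)^n\|\le C,\qquad\|\MM(G)^n(\tau_{\delta\zeta}-1)\|\le\frac{C(1+|\zeta|)}{\sqrt{n+1}},\qquad\|\MM(G)^n\mathbf e_2\|\le\frac C{n+1}.
\]
\end{lemma}

\begin{proof}
For $0\le z<1$, the bounds on $b_1$ and $b_2$ give
\begin{align*}
|\det\MM|&=|b_1|z(1-b_2+b_2z^2)<1,\\
1-\operatorname{tr}\MM+\det\MM&=(1-z)\big[1+b_2z+b_1b_2z(1+z)\big]>0,\\
1+\operatorname{tr}\MM+\det\MM&=1+z(1-b_2+b_2z)-b_1z(2-b_2+b_2z^2)>0 .
\end{align*}
Thus both eigenvalues lie in the open unit disc. At $z=1$ the eigenvalues are $1$ and $-b_1$,  the latter with eigenvector $\mathbf e_2$. Near $z=1$ the leading eigenvalue and its spectral projection $\Pi$ are analytic, with
\[
\Lambda(z)=1-\frac{1+b_2+2b_1b_2}{1+b_1}(1-z)+O\big((1-z)^2\big),\qquad\Pi(z)\mathbf e_2=O(1-z).
\]
The displayed fraction is positive.

The cases $n=0,1$ of the lemma are immediate. For $n\ge2$ we have $\MM(0)^n=0$, so $\MM(e^{-|k|^2/2})^n$ is the Fourier transform of a Schwartz function $\Gamma_n$ on $\R^d$. The operator $\MM(G)^n$ is convolution with the $\delta$-dilate of $\Gamma_n$. It suffices to bound the $L^1(\R^d)$ norms of $\Gamma_n$, $\sqrt n\,\nabla\Gamma_n$ and $n\Gamma_n\mathbf e_2$.

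With a smooth cutoff $\chi$ near $k=0$, write the symbol as $\chi\Lambda^n\Pi$ plus a remainder. By the spectral bounds, Cauchy's estimates in $z$ and the vanishing at $z=0$, each fixed derivative of the remainder is $O(e^{-cn-|k|^2/4})$. On the support of $\chi$ we have $0<\Lambda\le e^{-c|k|^2}$, $\nabla_k\Lambda=O(|k|)$ and $\Pi\mathbf e_2=O(|k|^2)$. After the substitution $k\mapsto k/\sqrt n$, the symbols
\[
\chi\Lambda^n\Pi,\qquad\sqrt n\,k\,\chi\Lambda^n\Pi,\qquad n\chi\Lambda^n\Pi\mathbf e_2
\]
are therefore bounded in $H^d(\R^d)$. The $L^1$ norm of an inverse Fourier transform is unchanged by dilation of the symbol, and it is at most a constant times the $H^d$ norm of the symbol. This proves the lemma.
\end{proof}

\begin{proposition}\label{twophase}
Let $p_0\in\mathcal P$ be smooth and $w_0\in[1/2,1)$. Let $(P_n,\ell_n)$ be the iterates of \eqref{scheme} from $(p_0,w_0p_0)$. For each $T$ and all sufficiently small $\delta$,
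\[
\|P_n-\bar p_{t_n}\|_\infty+\|\ell_n-w_n\bar p_{t_n}\|_\infty\le C_T\,\delta^2\log(1/\delta),\qquad t_n\le T .
\]
\end{proposition}

\begin{proof}
Consider pairs $(P,\ell)$ within uniform distance $\delta$ of $(\bar p_{t_n},w_n\bar p_{t_n})$. By Lemma~\ref{scalar} there is $c>0$ such that $\ell Q_P<1-c$ and $hQ_P>1+c$ whenever $\delta|\zeta|\le c$. For these $\zeta$,
\begin{equation}\label{flux}
\Phi=P-\tfrac12\ell+\tfrac12\ell^{1+\gamma}Q_P^\gamma .
\end{equation}
The other $\zeta$ have probability $O(\delta^4)$. In particular, the last term of the second equation in \eqref{scheme} is $O(\delta^4)$.

\medskip
{\it Step 1: consistency.} Take $P=\bar p_{t_n}$ and $\ell=w_nP$. Put $g_1=(F/GP)^\gamma$ and $g_2=\ell^{1+\gamma}F^{-\gamma}$. Then $\ell'=w_{n+1}P+O(\delta^2)$ and
\[
P'-P=(G-1)(P-\tfrac12\ell)+\tfrac12(g_1Gg_2-g_2Gg_1)+O(\delta^4).
\]
On smooth functions, $G=1+\frac12\delta^2\Delta+O(\delta^4)$. We also have $g_1g_2=w_n^{1+\gamma}P+O(\delta^2)$ in $C^2$, and
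\[
g_1\Delta g_2-g_2\Delta g_1=\Delta(g_1g_2)-2\nabla\cdot(g_1g_2\nabla\log g_1).
\]
It follows that
\begin{align*}
P'-P&=\frac{\delta^2}2\Big[\varphi(w_n)\Delta P-\gamma w_n^{1+\gamma}\,\nabla\cdot\Big(P\nabla\log\frac FP\Big)\Big]+O(\delta^4)\\
&=\delta^2w\,\mathcal L_{\gamma_{\rm e}}^*P+O(\delta^4+\delta^2\varrho^n).
\end{align*}
So $(\bar p_{t_n},w_n\bar p_{t_n})$ satisfies the two equations in \eqref{scheme} with residuals $O(\delta^4+\delta^2\varrho^n)$ and $O(\delta^2)$.

\medskip
{\it Step 2: the error.} Let $E_n=(X_n,Y_n)=(P_n-\bar p_{t_n},\ell_n-w_n\bar p_{t_n})$, and suppose that $\|E_j\|_\infty\le\delta$ for $j<n$. At time $j$, the flux of the true pair minus the flux of the approximate pair is
\[
X_j(\omega)-b_1Y_j(\omega)-b_2\,GX_j(\omega+\delta\zeta)+\Theta_j(\omega,\zeta),\qquad
|\Theta_j|\le C(\delta+\delta|\zeta|+\varrho^j)\|E_j\|_\infty .
\]
For $\delta|\zeta|\le c$ this is Taylor's formula for \eqref{flux}. For the other $\zeta$ it follows from the Lipschitz continuity of the flux. Substitution in \eqref{scheme} gives
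\[
E_{j+1}=\MM(G)E_j+\mathbf e_1\Big(\E\big[(\tau_{\delta\zeta}-1)\Theta_j\big]+O(\delta^4+\delta^2\varrho^j)\Big)+\mathbf e_2\,O\big(\delta^2+(\delta+\varrho^j)\|E_j\|_\infty\big).
\]
Since $E_0=0$, Duhamel's formula and Lemma~\ref{linear} yield
\[
\|E_n\|_\infty\le C_T\delta^2\log(1/\delta)+C\sum_{j<n}\frac{\delta+\varrho^j}{\sqrt{n-j}}\,\|E_j\|_\infty .
\]
Put $\epsilon_n=\max_{j\le n}e^{-bt_j}\|E_j\|_\infty$. As $\sum_{i\ge1}\delta i^{-1/2}e^{-b\delta^2i}\le\sqrt{\pi/b}$, a large constant $b$ gives
\[
\epsilon_n\le2C_T\delta^2\log(1/\delta)+2C\sum_{j<n}\varrho^j\epsilon_j .
\]
The discrete Gronwall inequality proves the asserted bound, with a new constant $C_T$. For small $\delta$ this bound is less than $\delta$, which closes the induction on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The limit $K\to\infty$ is Proposition~\ref{wide}. For (i), take $w_0=1-\varepsilon/2$. Smoothing the indicators in
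\[
p_0\big(w_0\mathbf 1_{S_j}+(2-w_0)\mathbf 1_{S_j^c}\big)
\]
and normalizing gives smooth densities $p_0^j$ that satisfy \eqref{split}, with $|p_0^j/p_0-1|\le\varepsilon$ for large $j$. For fixed $\delta$ and $n$, as $j\to\infty$,
\[
\|\mathcal T^np_0^j-P_n\|_{-s}\to0,\qquad J(\mathcal T^np_0^j)\to\frac12\int F^2\Big(\frac1{\ell_n}+\frac1{2P_n-\ell_n}\Big)\D\omega .
\]
Since $p_0^j\to p_0$ weakly, the corresponding solutions of \eqref{FPe} converge uniformly on $[1/T,T]\times\T$. Furthermore, $w_n\to w$ uniformly for $t_n\ge1/T$ as $\delta\to0$. Proposition~\ref{twophase} now gives
\[
\lim_{\delta\to0}\ \lim_{j\to\infty}D(p_0^j,\delta,T)=0,
\]
which proves (i).

For (ii), note that $D(\cdot,\delta,T)$ is continuous on $\mathcal P$. Hence, for $i\ge2$, the set
\[
O_i=\{p_0\in\mathcal P:\ D(p_0,\delta,i)<1/i\text{ for some }\delta<1/i\}
\]
is open. It is dense by (i). The space $\mathcal P$ is an open subset of a complete metric space, so $\bigcap_iO_i$ is residual and dense. Each of its elements has the stated property.
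\end{proof}

\end{document}
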